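\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amssymb, mathrsfs, amsthm, amsmath}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}

\title{Core equivalence when every agent is large}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study smooth exchange economies with $l\ge 2$ commodities and countably many agents, each of positive measure. Preferences are chosen arbitrarily from a compact family, and endowments are drawn independently from a compact family of densities with bounded, strictly positive support. Let $r_n$ be the share of the economy outside its $n$ largest agents. If $r_n\ge\rho^n$ for all $n$, for a fixed $\rho>2^{-1/(l-1)}$, then the core coincides exactly with the set of competitive allocations, with probability tending to one as the share of the largest agent tends to zero. The constant is sharp: if $\liminf 2^{n/(l-1)}r_n=0$, then the two sets almost surely differ, however small the largest agent is.
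\end{abstract}

\section{Introduction}

An agent of positive size can move prices, so it is not evident why he should settle for a competitive outcome. Since \cite{Edgeworth81} the core has been used to ask when competition from others forces him to. It does so in the limit under replication \citep{DebreuScarf63}, exactly when every agent is negligible \citep{Aumann64}, and approximately when every agent is small \citep{Anderson78}.

Exact equivalence can survive the presence of atoms. \cite{Shitovitz73} obtained it when there are two or more atoms, all of one type, and \cite{GabszewiczMertens71} when the atoms have enough negligible copies. \cite{DGSV72} gave conditions under which a core allocation is competitive on the atomless sector. These results, surveyed by \cite{GabszewiczShitovitz92}, rely on similar agents or on a continuum. In the other direction, \cite{Clark21} studied linear economies in which one atom is unlike everyone else, and asked on which measure spaces of agents equivalence can be expected.\footnote{Theorem 1 of that paper, which asserts non-equivalence in every non-trivial two-type linear economy with such an atom, needs a further hypothesis. Give an atom of measure one the utility $2x_1+x_2$ and endowment $(1,1)$, and a continuum of measure one the utility $x_1+x_2$ and endowment $(10,10)$. Unless the atom receives $(2,0)$, an individually rational allocation is blocked by the atom and the worse-off half of the continuum. So the core is competitive. We use only the rescaling lemma from that paper.}

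We show that exact equivalence needs neither similar agents nor a continuum, and we find the rate of concentration at which it breaks down. Our economies have countably many agents, all of them atoms. They have smooth preferences from a compact family and independent, continuously distributed endowments, so no two are alike. Let $r_n$ be the share of the economy outside its $n$ largest agents and $l$ the number of commodities. Suppose $r_n\ge\rho^n$ for all $n$, where $\rho>2^{-1/(l-1)}$. If the largest agent is small enough, then with high probability the core \emph{equals} the set of competitive allocations. If instead $\liminf 2^{n/(l-1)}r_n=0$, then almost surely any agent can exploit any other in the core. For geometrically declining sizes the dividing line is $l-1$ agents for each halving of size. We know of no earlier theorem that gives exact equivalence for non-trivial economies with no negligible and no similar agents. We do not decide what happens at the critical rate itself.

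Several ingredients are borrowed. The first bound on core allocations is the argument of \cite{Anderson78}, uniform boundedness of core allocations goes back to \cite{Bewley73}, and gap-minimising prices come from \cite{Anderson87}. The count behind the threshold is familiar from random number partitioning \citep{KKLO86,BCP01}. Our main estimate is a relative of results on randomly perturbed self-similar sets and measures \citep{PSS06,DSSS24,BaranyRams24}, and like the last of these it uses high moments of a Fourier integral. We prove it from scratch because we need it in every dimension, for irregular sizes, and at all prices simultaneously.

\section{Model}

\paragraph{The economy} There are $l\ge2$ commodities, and we put $d=l-1$. The set of consumers is $T=\{1,2,\dots\}$. Consumer $k$ is an atom of measure $m_k>0$, where $m_1\ge m_2\ge\cdots$ and $\sum_k m_k=1$. We write
\[
\mu(S)=\sum_{k\in S}m_k,\qquad r_n=\sum_{k>n}m_k .
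\]
Thus $1-r_n$ is the $n$-agent concentration ratio. An \emph{allocation} is a $\mu$-integrable function $x:T\to\R^l_+$. An \emph{economy} $\mathscr{E}$ consists of the sizes $(m_k)$, utility functions $u_k:\R^l_+\to\R$, and an initial allocation $\omega$. An allocation $x$ is \emph{feasible} if $\sum_k m_kx_k=\sum_k m_k\omega_k$.

\paragraph{Core and competitive equilibrium} Let $\one=(1,\dots,1)$. Prices lie in the simplex $\Delta=\{p\in\R^l_+:p\cdot\one=1\}$. We write $p\gg0$ if every coordinate of $p$ is positive, and $\min p$ for its smallest coordinate.

\begin{definition}
A feasible allocation $x$ is competitive if there is $p\in\Delta$ such that, for every $k$, $p\cdot x_k\le p\cdot\omega_k$, and $u_k(y)>u_k(x_k)$ implies $p\cdot y>p\cdot\omega_k$. The set of competitive allocations is $W(\mathscr{E})$.
\end{definition}

\begin{definition}
A coalition is a nonempty set $S\subseteq T$. It blocks $x$ if some allocation $y$ has $\sum_{k\in S}m_ky_k=\sum_{k\in S}m_k\omega_k$ and $u_k(y_k)>u_k(x_k)$ for all $k\in S$. The core $C(\mathscr{E})$ is the set of feasible allocations that no coalition blocks.
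\end{definition}

As always, $W(\mathscr{E})\subseteq C(\mathscr{E})$.

\paragraph{Random economies} Following \cite{Debreu72}, call a continuous function $u:\R^l_+\to\R$ \emph{smooth} if it is $C^2$ on $\R^l_{++}$, its gradient there is strictly positive, its Hessian is negative definite on the hyperplane orthogonal to the gradient, and $u(y)\ge u(x)$ with $x\gg0$ implies $y\gg0$. We topologise these functions by locally uniform convergence of $u$ on $\R^l_+$ and of its first two derivatives on $\R^l_{++}$.

\begin{definition}
An environment consists of a compact set $\mathscr{U}$ of smooth utility functions and an $L^1$-compact set $\mathscr{F}$ of probability densities on $\R^l$, all vanishing outside a compact set $\Omega\subset\R^l_{++}$. A random economy in this environment is given by sizes $(m_k)$ and arbitrary choices of $u_k\in\mathscr{U}$ and $f_k\in\mathscr{F}$. Its endowments $\omega_k$ are drawn independently with densities $f_k$.
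\end{definition}

For example, take any Cobb--Douglas consumers with exponents bounded away from zero and endowments in a compact subset of $\R^l_{++}$, and add to each endowment independent noise that is uniform on a fixed small cube. The randomness serves only to select an economy. The core is that of the realised economy. With probability one no two consumers have equal, or even proportional, endowments.

We use the following standard facts \citep[see][Chapter 2]{MasColell85}. For $p\gg0$ and $w>0$, the demand $D_k(p,w)$ of consumer $k$ is strictly positive and $C^1$. It becomes unbounded as $p$ approaches the boundary of $\Delta$ with $w$ bounded away from zero. For $x\gg0$ the expenditure function $p\mapsto\min\{p\cdot y:u_k(y)\ge u_k(x)\}$ is $C^2$ on $\R^l_{++}$. Its gradient is the cost-minimising bundle, and its Hessian is negative semidefinite with kernel spanned by $p$. These functions and derivatives are jointly continuous in the utility function and their other arguments, so bounds on compact sets are uniform over $\mathscr{U}$. By compactness we also have:
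\begin{itemize}
\item[(B)] The bundles $y$ in a given closed ball such that $u(y)\ge u(y')$ for some $u\in\mathscr{U}$ and $y'\in\Omega$ form a compact subset of $\R^l_{++}$.
\end{itemize}

\paragraph{Self-sufficient coalitions} Let $V=\{v\in\R^l:v\cdot\one=0\}$, a space of dimension $d$, and let $\Pi$ be the orthogonal projection onto $V$. For $p\gg0$ in $\Delta$ define
\[
z_k(p)=\Pi\big(D_k(p,p\cdot\omega_k)-\omega_k\big),\qquad Z_S(p)=\sum_{k\in S}m_kz_k(p).
\]
Net trades are orthogonal to $p$, and $\Pi$ is injective on $p^\perp$. Hence $Z_S(p)=0$ exactly when the competitive trades of the members of $S$ cancel. We then call $S$ \emph{self-sufficient} at $p$.

\section{Results}

\subsection{Main results}

Put $\rho_l=2^{-1/(l-1)}$.

\begin{theorem}\label{main}
Fix an environment.
\begin{enumerate}
\item For every $\rho\in(\rho_l,1)$ and $\varepsilon>0$ there is $\eta>0$ with the following property. In every random economy with $m_1\le\eta$ and $r_n\ge\rho^n$ for all $n$, we have $C(\mathscr{E})=W(\mathscr{E})$ with probability at least $1-\varepsilon$.
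\item In every random economy with $\liminf_n r_n/\rho_l^n=0$, we have $C(\mathscr{E})\ne W(\mathscr{E})$ with probability one. Indeed, almost surely, for any two consumers $i\ne j$ and all sufficiently small $s>0$, there is a non-competitive core allocation that is an equilibrium with a lump-sum transfer $s$ from $j$ to $i$.
\end{enumerate}
\end{theorem}

A probability of at least $1-\varepsilon$ means that the statement holds on a measurable event of at least that probability.

If $m_{k+1}\ge\rho m_k$ for all $k$, then $m_n\le(1-\rho)r_{n-1}$ and so $r_n\ge\rho^n$. Part 1 therefore covers the power laws $m_k\propto(N+k)^{-a}$ with $a>1$ and $N$ large, for any number of commodities. To see the threshold, take $N$ consumers of equal size followed by a sequence in which each is nine tenths the size of the one before. With at most seven commodities, equivalence holds with probability tending to one as $N$ grows. With eight or more it almost surely fails for every $N$.

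The second theorem fixes the measure space and does not ask that the largest consumer be small.

\begin{theorem}\label{space}
Fix the sizes $(m_k)$ and the number of commodities $l$.
\begin{enumerate}
\item If $\liminf_n r_n^{1/n}>\rho_l$, then for every $\varepsilon>0$ some random economy with these sizes, in some environment, has $C(\mathscr{E})=W(\mathscr{E})$ with probability at least $1-\varepsilon$.
\item If $\liminf_n r_n^{1/n}<\rho_l$, then every random economy with these sizes, in every environment, has $C(\mathscr{E})\ne W(\mathscr{E})$ with probability one.
\end{enumerate}
\end{theorem}

Here is an outline of the proof. The $n$ largest consumers form $2^n$ coalitions, whose net trades are points of a $d$-dimensional space. The remaining consumers can move each point by at most a multiple of $r_n$. If $2^nr_n^d$ comes arbitrarily close to zero, these points fill no volume. Then no proper coalition is self-sufficient at an equilibrium, and small transfers cannot be blocked. Above the threshold we show that self-sufficient coalitions are plentiful enough to stand in for Lyapunov's theorem. If a core allocation is at distance $G$ from being competitive, one of them gains an amount of order $G$ by leaving, and loses only an amount of order $G^2$ from the imbalance of its trades. As $G$ is small, it must be zero.

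Throughout, $B$ is a number with $y\le B\one$ for all $y\in\Omega$. Unless stated otherwise, $C$ and $c$ denote positive constants that may change from line to line and depend only on the environment and on $\rho$.

\subsection{Prices for core allocations}

Nothing in this section is random. Given a feasible allocation $x$ with strictly positive bundles, define for $q\in\Delta$
\[
h_k(q)=\inf\{q\cdot(y-\omega_k):u_k(y)\ge u_k(x_k)\},\qquad H_S(q)=\sum_{k\in S}m_kh_k(q).
\]
Each $h_k$ is concave and upper semicontinuous, and $-B\le h_k(q)\le q\cdot(x_k-\omega_k)$. In particular $H_T\le0$. For a sequence $a=(a_k)$ write $\|a\|=\sum_km_k|a_k|$. We call $\|h(q)\|$ the \emph{gap} at $q$. Single consumers are coalitions, so core allocations are individually rational and their bundles are strictly positive.

\begin{lemma}\label{dual}
If $S$ blocks $x$, then $H_S\le0$ on $\Delta$. If $S$ does not block $x$, then $H_S(q)\ge0$ for some $q\in\Delta$.
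\end{lemma}

\begin{proof}
The first claim is immediate. For the second, consider the vectors $\sum_{k\in S}m_k(y_k-\omega_k)$, where $y$ is an allocation with $u_k(y_k)>u_k(x_k)$ on $S$. They form a nonempty convex set that is closed under adding nonnegative vectors and omits the origin. So some $q\in\Delta$ is nonnegative on this set. Choose $y_k$ nearly cost-minimising for $k\le n$ and $y_k=x_k+\one$ for $k>n$, and let $n\to\infty$.
\end{proof}

\begin{lemma}\label{apriori}
There are $\theta\in(0,1/(2l))$ and a compact set $\mathscr{X}\subset\R^l_{++}$, depending only on the environment, with the following property. Let $P=\{q\in\Delta:\min q\ge\theta\}$ and suppose $2lBm_1\le\theta$. Then every core allocation takes its values in $\mathscr{X}$, and its gap attains its minimum over $P$ at a price $p$ with
\[
\min p\ge2\theta,\qquad \|h(p)\|\le2lBm_1 .
\]
\end{lemma}

\begin{proof}
Let $x$ be in the core. Consumers of total measure at least $1/2$ have $\one\cdot x_k\le2lB$. By (B) their bundles lie in a fixed compact set $\mathscr{X}_0\subset\R^l_{++}$. Choose $\theta$ so small that $y+e-4\theta\one$ is strictly positive and at least as good as $y$, for every $u\in\mathscr{U}$, every $y\in\mathscr{X}_0$ and every coordinate vector $e$. For these consumers $h_k(q)\le q\cdot(x_k-\omega_k)+\min q-4\theta$. Summing over all consumers shows that
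\begin{equation}\label{interior}
H_T(q)\ge-\theta\quad\text{implies}\quad\min q\ge2\theta .
\end{equation}

Fix $j$. By Lemma \ref{dual} some $q$ has $H_{T\setminus\{j\}}(q)\ge0$. Then $H_T(q)\ge-Bm_1$, so $\min q\ge2\theta$. Also $0\le H_{T\setminus\{j\}}(q)\le-m_jq\cdot(x_j-\omega_j)$, so $\one\cdot x_j\le B/(2\theta)$. Now (B) provides $\mathscr{X}$.

The remaining step is that of \cite{Anderson78}. Let $\mathscr{N}_k=\{y-\omega_k:u_k(y)>u_k(x_k)\}\cup\{0\}$. As $x$ is unblocked, $\sum_{k\le n}m_k\mathscr{N}_k$ contains no strictly negative vector. By the Shapley--Folkman theorem, a point of its convex hull can be written as $\sum_{k\le n}m_kv_k$ with $v_k\in\operatorname{conv}\mathscr{N}_k$ for all $k$ and $v_k\in\mathscr{N}_k$ for all but at most $l$ indices. Replacing the exceptional $v_k$ by zero raises each coordinate by at most $lBm_1$. So the convex hull contains no vector $\ll-lBm_1\one$, and separation gives $q\in\Delta$ with
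\[
\sum_{k\le n}m_k\min\{h_k(q),0\}\ge-lBm_1 .
\]
The sets of such $q$ are compact and decrease with $n$, so one $q$ works for all $n$. Since $H_T(q)\le0$ we get $\|h(q)\|\le2lBm_1$, and $q\in P$ by (\ref{interior}). The gap is continuous on $P$. A minimiser $p$ has $H_T(p)\ge-\|h(p)\|\ge-\theta$, and (\ref{interior}) applies to it too.
\end{proof}

From now on $P$ is the set in Lemma \ref{apriori}. Let $y_k(p)\in V$ be the gradient of $h_k$ along the simplex, and put $Y_S(p)=\sum_{k\in S}m_ky_k(p)$.

\begin{lemma}\label{taylor}
If $x_k\in\mathscr{X}$ and $p\in\Delta$ has $\min p\ge2\theta$, then
\begin{align}
|y_k(p)-z_k(p)|&\le C|h_k(p)|,\label{income}\\
|h_k(q)-h_k(p)-y_k(p)\cdot(q-p)|&\le C|q-p|^2 &&\text{for } q\in P,\label{second}\\
h_k(q)-h_k(p)-y_k(p)\cdot(q-p)&\le-c|q-p|^2 &&\text{for } q\in\Delta.\label{concave}
\end{align}
\end{lemma}

\begin{proof}
We have $y_k(p)=\Pi(D_k(p,p\cdot\omega_k+h_k(p))-\omega_k)$. Both $p\cdot\omega_k$ and $p\cdot\omega_k+h_k(p)$ lie in a fixed compact subset of $(0,\infty)$, which gives (\ref{income}). No price lies in $V$, so on $P$ the Hessian of $h_k$ along $V$ is uniformly bounded and uniformly negative definite. This gives (\ref{second}), and (\ref{concave}) for $q\in P$. For other $q$, note that $(p+q)/2\in P$. By concavity the left side of (\ref{concave}) at $q$ is at most twice its value at $(p+q)/2$.
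\end{proof}

\subsection{Random coalitions}

This section constructs a random coalition whose net trade has a continuous density. We write $\EE$ for expectation over endowments, and $\Pr$ and $\mathrm{E}$ for lotteries over coalitions in a realised economy. Fix $\rho\in(\rho_l,1)$.

\paragraph{Dispersion of net trades} On $P$ the functions $z_k$ are uniformly Lipschitz and bounded in norm by a constant $b\ge1$. For fixed $p$ they are independent random vectors.

\begin{lemma}\label{dispersion}
Given $\Lambda,\delta>0$ there is $K$, depending only on $\Lambda$, $\delta$ and the environment, such that
\[
\big|\EE\big[\Psi(z_k(p))e^{\ii\xi\cdot z_k(p)}\big]\big|\le\delta
\]
for all $k$, all $p\in P$, all $\xi\in V$ with $|\xi|\ge K$, and all real $\Psi$ that are bounded by $\Lambda$ and $\Lambda$-Lipschitz on the ball of radius $b$. Moreover, for all $\xi\in V$,
\begin{equation}\label{nondeg}
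\EE\sin^2(\xi\cdot z_k(p))\ge c\min\{1,|\xi|^2\},\qquad\EE(\xi\cdot z_k(p))^2\ge c|\xi|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Extend $\Psi$ to $V$ with the same bounds. Let $v=\pi\xi/|\xi|^2$ and $v'=v-(p\cdot v)\one$. Adding $v'$ to $\omega_k$ leaves wealth unchanged. It therefore subtracts $v$ from $z_k(p)$ and reverses the sign of the exponential. By this change of variables, twice the modulus of the expectation is at most
\[
\Lambda|v|+\Lambda\int|f_k(y+v')-f_k(y)|\,dy .
\]
This tends to zero as $|\xi|\to\infty$, uniformly because $\mathscr{F}$ is compact in $L^1$.

Taking $\Psi=1$ gives $\EE\sin^2(\xi\cdot z_k(p))\ge1/4$ for $|\xi|\ge K$, with $K$ a suitable constant. For $0<|\xi|<K$ use $\sin^2(js)\le j^2\sin^2s$ with $j=\lceil K/|\xi|\rceil$. The second inequality in (\ref{nondeg}) follows from the first by homogeneity.
\end{proof}

\paragraph{The lottery} Since $1/\log_2(1/\rho)>d$, we can choose $\gamma\in(0,1)$ and an integer $L\ge16$ such that
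\begin{equation}\label{nu}
(1-4/L)\,\nu>d,\qquad\text{where }\nu=\frac{1-\gamma}{\log_2(1/\rho)} .
\end{equation}
Put $A=2d(d+2)+2$ and choose an even integer $M\ge16$ with
\begin{equation}\label{M}
4\,(4/\sqrt M)^{1/L}\le2^{-(A+1)/\nu}.
\end{equation}
Divide the consumers into \emph{classes} $T_a=\{k:k\equiv a \bmod L\}$, $a=1,\dots,L$. As sizes decrease, the classes interlace, so that
\begin{equation}\label{interlace}
\big|\mu(\{k\in T_a:k>n\})-r_n/L\big|\le m_{n+1}\qquad(n\ge0).
\end{equation}
A union of at least $L-3$ classes is called \emph{thick}.

Let $\beta_1,\dots,\beta_L$ be independent vectors in $V$ with a common density $\chi$. We take $\chi$ to be the density of the difference of two independent copies of a vector with a $C^\infty$ density supported in the ball of radius $1/(2Mb)$. Thus $\chi$ is even and $C^\infty$, and $|\beta_a\cdot z_k(p)|\le1/M$.

Given $p\in P$ and the $\beta_a$, draw independent signs $\sigma_k\in\{-1,1\}$, where $\sigma_k$ has mean $\beta_a\cdot z_k(p)$ for $k\in T_a$. Put
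\[
X_I=\sum_{k\in I}m_k\sigma_kz_k(p).
\]
The coalition $S=\{k:\sigma_k=1\}$ has $Z_S(p)=(Z_T(p)+X_T)/2$. Different classes are independent, and the law of the signs in a class is unchanged when they are all reversed. The purpose of the $\beta_a$ is to let a crowd of very small consumers move $X_I$ by an amount comparable to its total measure.

\begin{lemma}\label{density}
Let $\alpha=1/(M(d+1)+1)$. For every $\varepsilon>0$ there is $\Lambda$ such that, in every random economy with $r_n\ge\rho^n$ for all $n$, the following holds with probability at least $1-\varepsilon$. For every $p\in P$ and every thick $I$, the vector $X_I$ has a density $g_I$ on $V$ with
\[
g_I\le\Lambda,\qquad|g_I(v)-g_I(v')|\le\Lambda|v-v'|^\alpha .
\]
\end{lemma}

\begin{proof}
There are finitely many thick sets, so fix one. Write $z_k$ for $z_k(p)$. The characteristic function of $X_I$ is
\begin{gather*}
\Phi(p,\xi)=\prod_{a:\,T_a\subseteq I}\int\chi(\beta)\prod_{k\in T_a}F_k(\beta,\xi)\,d\beta,\\
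F_k(\beta,\xi)=\cos(m_k\xi\cdot z_k)+\ii(\beta\cdot z_k)\sin(m_k\xi\cdot z_k).
\end{gather*}
Each $F_k$ has modulus at most one. Take a smooth, even, dyadic partition of unity $1=\psi_0(\xi)+\sum_{R=1,2,4,\dots}\psi(\xi/R)$, with $\psi_0$ supported in $|\xi|\le2$, $\psi$ supported in $1\le|\xi|\le4$, and $0\le\psi\le1$. Define
\[
g_R(p,v)=(2\pi)^{-d}\int_V\psi(\xi/R)\,\Phi(p,\xi)\,e^{-\ii\xi\cdot v}\,d\xi ,
\]
and define $g_0$ in the same way from $\psi_0$. We claim that, for all $p\in P$, $v\in V$ and $R\ge1$,
\begin{equation}\label{moment}
\EE|g_R(p,v)|^M\le CR^{-A}.
\end{equation}
As $|g_R|\le CR^d$, we may assume that $R$ is large. Fix a class $T_a\subseteq I$. Let $n$ be the number of consumers with $m_kR\ge1$, and put
\[
U=\sum_{k\in T_a}\min\{1,m_k^2R^2\},\qquad Q=\sum_{k\in T_a,\ k>n}m_kR .
\]
These numbers are not random. There are three cases. In the first two we show that $\EE|\Phi(p,\xi)|$ is smaller than every power of $1/R$, uniformly for $R\le|\xi|\le4R$. This gives (\ref{moment}), since $\EE|g_R|^M\le CR^{dM}\sup_\xi\EE|\Phi(p,\xi)|$ with the supremum over that range.

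\medskip\noindent\emph{Case 1: $U\ge(\log R)^2$.} For every $\beta$ in the support of $\chi$ we have $|F_k|\le1-\frac14\sin^2(m_k\xi\cdot z_k)$. Independence and (\ref{nondeg}) give $\EE|\Phi|\le e^{-cU}$.

\medskip\noindent\emph{Case 2: $U<(\log R)^2$ and $Q\ge R^\gamma$.} For $k>n$ put $s_k=m_k\xi\cdot z_k$, so that $|s_k|\le4bm_kR\le4b$, and let $\tilde F_k=e^{-\ii s_k\beta\cdot z_k}F_k$. We have
\[
\frac{d}{dw}\Big[e^{-\ii ws}(\cos s+\ii w\sin s)\Big]=e^{-\ii ws}\big(\ii(\sin s-s\cos s)+ws\sin s\big).
\]
Hence the $\beta$-derivatives of $\tilde F_k$ of order $j\ge1$ are at most $C_js_k^2$. For $k\le n$ let $\tilde F_k=F_k$, whose derivatives are at most $C$. Then
\[
\prod_{k\in T_a}F_k=e^{\ii\beta\cdot\zeta}\prod_{k\in T_a}\tilde F_k,\qquad\zeta=\sum_{k\in T_a,\ k>n}s_kz_k .
\]
By Leibniz's rule the derivatives of order $j$ of $\prod\tilde F_k$ are at most $C_j(1+U)^j$. Integrating by parts in $\beta$ gives $|\Phi|\le C_j\big((1+U)/|\zeta|\big)^j$ for every $j$.

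Now $\zeta\cdot\xi/|\xi|$ is the sum of the independent terms $m_k(\xi\cdot z_k)^2/|\xi|$, which lie in $[0,4b^2m_kR]$. By (\ref{nondeg}) its mean is at least $cQ$. By Hoeffding's inequality, $|\zeta|\ge cQ/2$ except with probability $e^{-c'Q^2/U}$. Since $Q\ge R^\gamma$ and $U<(\log R)^2$, the required bound follows.

\medskip\noindent\emph{Case 3: $U<(\log R)^2$ and $Q<R^\gamma$.} Here $n\le L(U+1)\le2L(\log R)^2$, and (\ref{interlace}) gives $r_n\le2LR^{\gamma-1}$. Let $k_0$ be the largest integer with $\rho^{k_0}\ge4LR^{\gamma-1}$, so that $k_0\ge\nu\log_2R-C$. For $k\le k_0$ we have $r_k\ge\rho^k\ge2r_n$. Hence $k<n$ and $nm_k\ge r_k-r_n\ge\rho^k/2$. Therefore
\begin{equation}\label{regular}
m_k\ge\frac{\rho^k}{4L(\log R)^2}\qquad(k\le k_0).
\end{equation}

By Jensen's inequality it is enough to prove (\ref{moment}) with the values of $\beta_1,\dots,\beta_L$ held fixed, and we drop them from the notation. The integral defining $g_R$ is real and $M$ is even. Expanding the $M$th power, we must bound
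\begin{equation}\label{integral}
\int\prod_{k\in I,\ k\le k_0}\Big|\EE\prod_{j=1}^MF_k(\xi_j)\Big|\,d\xi_1\cdots d\xi_M
\end{equation}
over the region where $R\le|\xi_j|\le4R$ for all $j$.

For $\tau\in\{-1,1\}^M$ write $\xi_\tau=\sum_j\tau_j\xi_j$. With $\beta$ the vector belonging to the class of $k$,
\[
\prod_{j=1}^MF_k(\xi_j)=2^{-M}\sum_\tau e^{\ii m_k\xi_\tau\cdot z_k}\prod_{j=1}^M(1+\tau_j\beta\cdot z_k).
\]
The last product is at most $3$ and is $3$-Lipschitz in $z_k$. By Lemma \ref{dispersion} there is a constant $K$ such that each summand has expectation of modulus at most $2^{-M}$ whenever $m_k|\xi_\tau|\ge K$. Thus
\begin{equation}\label{factor}
\Big|\EE\prod_{j=1}^MF_k(\xi_j)\Big|\le2^{-M}(3N_k+1),\qquad N_k=\#\{\tau:m_k|\xi_\tau|<K\}.
\end{equation}
We bound $N_k$ in one way on $T_a$ and in another on $I\setminus T_a$.

First let $k\in T_a$ and $k\le k_0$. By (\ref{regular}), $m_kR\ge R^\gamma/(\log R)^2\ge K$, so every $\tau$ counted by $N_k$ has $|\xi_\tau|<R$. A theorem of \cite{Kleitman70} states that if $M$ vectors in a Euclidean space have norm at least $R$, then at most $\binom{M}{\lfloor M/2\rfloor}$ of their $2^M$ signed sums lie in any open ball of radius $R$. So $N_k\le2^M/\sqrt M$, and (\ref{factor}) is at most $4/\sqrt M$. These consumers contribute a factor of at most $(4/\sqrt M)^{k_0/L-1}$.

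Next choose a basis $\tau^1,\dots,\tau^M$ of $\R^M$ greedily. That is, $\tau^j$ minimises $|\xi_\tau|$ among the sign vectors outside the span of its predecessors. The numbers $\lambda_j=|\xi_{\tau^j}|$ are nondecreasing and at most $4MR$. Suppose exactly $s$ of them satisfy $m_k\lambda_j<K$. Then every $\tau$ counted by $N_k$ lies in the span of $\tau^1,\dots,\tau^s$. An $s$-dimensional subspace projects injectively onto some $s$ coordinates, so $N_k\le2^s$, and (\ref{factor}) is at most $4\cdot2^{-(M-s)}$. The consumers in $I\setminus T_a$ therefore contribute a factor of at most
\[
4^{k_0}\prod_{j=1}^M2^{-J(\lambda_j)},\qquad J(\lambda)=\#\{k\in I\setminus T_a:k\le k_0,\ m_k\lambda\ge K\}.
\]

Let $1\le\lambda\le4MR$. If $C_1$ is a large enough constant, then by (\ref{regular}) every $k$ with $\rho^k\ge C_1(\log R)^2\lambda^{\gamma-1}$ satisfies both $k\le k_0$ and $m_k\lambda\ge K$. As $I\setminus T_a$ contains at least $L-4$ classes,
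\[
J(\lambda)\ge(1-4/L)\,\nu\log_2\lambda-C\log\log R .
\]
By (\ref{nu}) it follows that
\[
\int_{\{\xi\in V:\,|\xi|\le4MR\}}2^{-J(|\xi|)}\,d\xi\le C(\log R)^C .
\]
There are finitely many bases of sign vectors. For each, the linear map $(\xi_j)_j\mapsto(\xi_{\tau^j})_j$ has Jacobian at least one in absolute value. Summing over bases and using (\ref{M}), we see that (\ref{integral}) is at most
\[
C(\log R)^C\big[4\,(4/\sqrt M)^{1/L}\big]^{k_0}\le C(\log R)^CR^{-A-1}.
\]
This proves (\ref{moment}).

\medskip\noindent\emph{From moments to a density.} Each $F_k$ is $Cm_k|\xi|$-Lipschitz in $p$. So $\Phi$ is $C|\xi|$-Lipschitz in $p$, and $g_R$ is $CR^{d+1}$-Lipschitz in $(p,v)$. Take a net of mesh $R^{-d-2}$ in $P\times\{|v|\le b+1\}$ with at most $CR^{2d(d+2)}$ points. By (\ref{moment}) and Markov's inequality, $|g_R|\le R^{-1/M}$ on the whole net except with probability $C/R$. Sum these probabilities over dyadic $R\ge R_0$ with $R_0$ large, and use the trivial bound for $R<R_0$. We find $\Lambda'$, depending on $\varepsilon$, such that with the required probability
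\[
|g_R(p,v)|\le\Lambda'R^{-1/M}\qquad\text{for all }R\ge1,\ p\in P,\ |v|\le b+1 .
\]
On this event $g_0+\sum_Rg_R$ converges uniformly for $|v|\le b+1$. It also converges, in the sense of distributions, to the law of $X_I$, which is supported in $|v|\le b$. So $X_I$ has a bounded continuous density. Summing $\min\{CR^{d+1}|v-v'|,\,2\Lambda'R^{-1/M}\}$ over dyadic $R$ gives the H\"older bound.
\end{proof}

\subsection{A substitute for Lyapunov's theorem}

In an atomless economy any fractional coalition can be replaced by a true one with the same net trade. The next result says that, above the threshold, certain fractional coalitions can be approximated by lotteries over true coalitions that are exactly self-sufficient.

\begin{proposition}\label{lottery}
Fix an environment and $\rho\in(\rho_l,1)$. There are $c_0,\kappa>0$ such that for all $\delta,\varepsilon>0$ there are $t,\eta>0$ with the following property. In every random economy with $m_1\le\eta$ and $r_n\ge\rho^n$ for all $n$, with probability at least $1-\varepsilon$ both of the following hold for every $p\in P$.
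\begin{enumerate}
\item $\sum_km_k(v\cdot z_k(p))^2\ge c_0|v|^2$ for all $v\in V$.
\item If $|Z_T(p)|\le t$ and $\varphi:T\to[-1,1]$ satisfies $\sum_km_k\varphi_kz_k(p)=0$, then there is a lottery over coalitions $S$ with $Z_S(p)=0$ and $\mu(S)\ge1/4$ such that
\[
\big|\Pr(k\in S)-\tfrac12-\kappa\varphi_k\big|\le\delta\qquad\text{for every }k .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Gamma_a(p)=\sum_{k\in T_a}m_kz_k(p)z_k(p)^{\top}$, regarded as an operator on $V$. Since $\mu(T_1)\ge1/L$, (\ref{nondeg}) gives $\EE\Gamma_1(p)\ge2c_0\,\mathrm{Id}$ for a constant $c_0>0$. The entries of $\Gamma_1(p)$ have variance at most $Cm_1$ and are uniformly Lipschitz in $p$. Chebyshev's inequality on a fixed finite net shows that, with probability at least $1-Cm_1$, we have $\Gamma_1(p)\ge c_0\,\mathrm{Id}$ for all $p\in P$. This implies part 1.

We work on the intersection of this event with the event of Lemma \ref{density} for $\varepsilon/2$, and fix $p\in P$. Below, $t\le1$ is chosen small in terms of $\Lambda$ and $\delta$. Then $\eta$ is chosen small in terms of $\Lambda$, $t$, $\delta$ and $\varepsilon$.

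\medskip\noindent\emph{The density is positive near zero.} Let $I$ be thick. The mean of $X_I$ given the $\beta_a$ is $\bar X=\sum_{a:\,T_a\subseteq I}\Gamma_a\beta_a$. This is the difference of two independent, identically distributed vectors of norm at most $C$. Cover their range by at most $Ct^{-d}$ cells of diameter $t$. By the Cauchy--Schwarz inequality they fall in the same cell with probability at least $ct^d$. Also $\mathrm{E}|X_I-\bar X|^2\le b^2m_1$. Hence
\[
\Pr(|X_I|\le2t)\ge ct^d-b^2m_1/t^2\ge ct^d/2 .
\]
So $g_I\ge2c_1$ at some point of the ball of radius $2t$, where $c_1>0$ depends only on the environment and $\rho$. Taking $\Lambda(5t)^\alpha\le c_1$, we get $g_I\ge c_1$ on the ball of radius $3t$.

\medskip\noindent\emph{Hitting a target.} Let $I$ be a union of at least $L-2$ classes, let $|v|\le2t$, and let $0<s\le t$. Condition the signs in $I$ on the event $|X_I-v|\le s$. If $T_a\subseteq I$, then $I\setminus T_a$ is thick and its signs are independent of those in $T_a$. So a bounded function $\Psi$ of the signs in $T_a$ has conditional mean
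\begin{equation}\label{conditional}
\frac{\int_{|v'-v|\le s}\mathrm{E}\big[\Psi\,g_{I\setminus T_a}(v'-X_{T_a})\big]\,dv'}{\int_{|v'-v|\le s}g_I(v')\,dv'} .
\end{equation}
Take $\Psi=\sigma_k$. Since $g_{I\setminus T_a}$ is even and the signs in $T_a$ are symmetric, $\mathrm{E}[\sigma_kg_{I\setminus T_a}(-X_{T_a})]=0$. By the H\"older bound, (\ref{conditional}) is at most $\Lambda(3t)^\alpha/c_1$ in absolute value.

Next let $\Psi$ be the indicator of the event $\sum_{k\in T_a}m_k\sigma_k<-\mu(T_a)/3$. Given $\beta_a$, this sum has mean at least $-\mu(T_a)/M$ and variance at most $m_1$, and $\mu(T_a)\ge1/(2L)$ by (\ref{interlace}). So the event has unconditional probability at most $Cm_1$, and by (\ref{conditional}) it has conditional probability at most $C\Lambda m_1$. If it occurs in no class, the consumers in $I$ with positive sign have measure at least
\[
\mu(I)/3\ge(1-2/L-2m_1)/3\ge1/4 .
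\]
Condition further on its occurring in no class. This changes the mean of each sign by at most $C\Lambda m_1$.

We have obtained a law for the signs in $I$, depending measurably on $v$, under which
\begin{equation}\label{target}
|X_I-v|\le s,\qquad\mu(\{k\in I:\sigma_k=1\})\ge\tfrac14,\qquad|\mathrm{E}\sigma_k|\le\delta\quad(k\in I).
\end{equation}

\medskip\noindent\emph{Prescribing the marginals.} Let $\varphi$ be as in part 2, and write $z_k$ for $z_k(p)$. Put $v_a=\sum_{k\in T_a}m_k\varphi_kz_k$ and
\[
\varphi^a_k=\varphi_k\,1_{T_a}(k)-(z_k\cdot\Gamma_1^{-1}v_a)\,1_{T_1}(k).
\]
Then $\sum_km_k\varphi^a_kz_k=0$ and $|\varphi^a_k|\le C_0:=1+b^2/c_0$. Since $\sum_av_a=0$, we also have $\sum_a\varphi^a=\varphi$.

Choose $a$ uniformly from $\{1,\dots,L\}$ and let $I=T\setminus(T_1\cup T_a)$. Give the consumers outside $I$ independent signs with means $\varphi^a_k/C_0$. Then $X_{T\setminus I}$ has mean zero and second moment at most $b^2m_1$. Condition these signs on $|X_{T\setminus I}|\le t$. This changes each mean by at most $2b^2m_1/t^2\le\delta$. Finally draw the signs in $I$ from the law in (\ref{target}) with $v=-Z_T(p)-X_{T\setminus I}$.

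The coalition $S=\{k:\sigma_k=1\}$ satisfies $|Z_S(p)|\le s$ and $\mu(S)\ge1/4$. Every $\Pr(k\in S)$ is within $\delta$ of $\frac12+\kappa\varphi_k$, where $\kappa=1/(2LC_0)$. The space $\{-1,1\}^T$ is compact, and $Z_S(p)$, $\mu(S)$ and each $\sigma_k$ are continuous on it. A weak limit of these lotteries as $s\to0$ has the required properties.
\end{proof}

\subsection{Concentrated economies}

Below the threshold, self-sufficient coalitions are as scarce as they can be.

\begin{lemma}\label{scarce}
Suppose $\liminf_n2^nr_n^d=0$. With probability one there is no price $p\gg0$ in $\Delta$ and no partition of $T$ into two coalitions that are both self-sufficient at $p$.
\end{lemma}

\begin{proof}
Fix consumers $i\ne j$ and a compact convex set $P'\subset\Delta$ of strictly positive prices. By countable additivity it is enough to show that the following event is null: for some $p\in P'$ and some $S$ with $i\in S$ and $j\notin S$, both $S$ and $T\setminus S$ are self-sufficient at $p$. This event is a compact subset of $\Omega^T$. By Fubini's theorem we may fix all endowments other than $\omega_i$ and $\omega_j$. Constants in this proof may depend on $m_i$, $m_j$ and $P'$.

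On the event, with $w_i=p\cdot\omega_i$ and $w_j=p\cdot\omega_j$,
\begin{align*}
\omega_i&=D_i(p,w_i)+\frac1{m_i}\sum_{k\in S\setminus\{i\}}m_k\big(D_k(p,p\cdot\omega_k)-\omega_k\big),\\
\omega_j&=D_j(p,w_j)+\frac1{m_j}\sum_{k\notin S\cup\{j\}}m_k\big(D_k(p,p\cdot\omega_k)-\omega_k\big).
\end{align*}
Let $n\ge\max\{i,j\}$. Dropping the terms with $k>n$ changes the right sides by at most $Cr_n$. For each of the at most $2^n$ possibilities for $S\cap\{1,\dots,n\}$, the truncated right sides define a $C$-Lipschitz map of $(p,w_i,w_j)$. This map sends a compact set of dimension $d+2$ into $\R^{2l}=\R^{2d+2}$. The $Cr_n$-neighbourhood of its image is covered by $Cr_n^{-(d+2)}$ balls of radius $Cr_n$, so it has volume at most $Cr_n^d$.

Thus the pairs $(\omega_i,\omega_j)$ in the event have Lebesgue measure at most $C2^nr_n^d$ for every large $n$. They form a null set, and $(\omega_i,\omega_j)$ has a density.
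\end{proof}

\paragraph{Proof of the main theorem} Proposition \ref{lottery} gives the first part of Theorem \ref{main}, and Lemma \ref{scarce} gives the second.

\begin{proof}[Proof of Theorem \ref{main}, part 1]
Apply Proposition \ref{lottery} with $\delta=\kappa/4$, and consider a realised economy in which its conclusions hold. We will decrease $\eta$ finitely many times, in a way that depends only on the environment, $\rho$ and $t$.

Let $x$ be a core allocation, let $p$ be the price in Lemma \ref{apriori}, and put $G=\|h(p)\|\le2lB\eta$. Write $h_k$ and $z_k$ for $h_k(p)$ and $z_k(p)$. Suppose that $G>0$.

We first show that $\|h+v\cdot z\|>G/2$ for every $v\in V$. Otherwise $\|v\cdot z\|\le2G$. Part 1 of Proposition \ref{lottery} gives $\|v\cdot z\|\ge c_0|v|/b$, so $|v|\le CG$. For small $\eta$ we then have $p+v\in P$, and (\ref{income}) and (\ref{second}) give
\[
\|h(p+v)\|\le\|h+v\cdot z\|+C|v|G+C|v|^2\le G/2+CG^2<G .
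\]
This contradicts the choice of $p$. So $h$ is at distance at least $G/2$ from the subspace $\{v\cdot z:v\in V\}$ of $L^1(\mu)$. By the Hahn--Banach theorem there is $\varphi:T\to[-1,1]$ with
\begin{equation}\label{phi}
\sum_km_k\varphi_kz_k=0,\qquad\sum_km_k\varphi_kh_k\le-G/2 .
\end{equation}

Next, markets nearly clear at $p$. Take $v\in V$ of length $\sqrt G$ with $v\cdot Y_T(p)=\sqrt G\,|Y_T(p)|$. For small $\eta$ we have $p+v\in P$, and (\ref{second}) gives
\[
0\ge H_T(p+v)\ge-G+\sqrt G\,|Y_T(p)|-CG .
\]
So $|Y_T(p)|\le C\sqrt G$. By (\ref{income}), $|Z_T(p)|\le C\sqrt G$, which is at most $t$ for small $\eta$.

Proposition \ref{lottery} now provides a lottery over self-sufficient coalitions of measure at least $1/4$. Since $H_T(p)\le0$, (\ref{phi}) gives
\[
\mathrm{E}H_S(p)\le\tfrac12H_T(p)+\kappa\sum_km_k\varphi_kh_k+\delta G\le-\kappa G/4 .
\]
Choose one of these coalitions with $H_S(p)\le-\kappa G/4$. As $Z_S(p)=0$, (\ref{income}) gives $|Y_S(p)|\le CG$. By (\ref{concave}), for every $q\in\Delta$,
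\[
H_S(q)\le-\frac{\kappa G}4+CG|q-p|-\frac c4|q-p|^2\le-\frac{\kappa G}4+CG^2 .
\]
For small $\eta$ the right side is negative. By Lemma \ref{dual} the coalition $S$ blocks $x$, a contradiction.

Hence $h_k(p)=0$ for every $k$. This gives $p\cdot x_k\ge p\cdot\omega_k$ for every $k$, and feasibility forces equality. If $u_k(y)>u_k(x_k)$, then a slightly smaller multiple of $y$ is still preferred to $x_k$, so $p\cdot y>p\cdot\omega_k$. Thus $x$ is competitive.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}, part 2]
The hypothesis says that $\liminf2^nr_n^d=0$. Consider a realised economy satisfying the conclusion of Lemma \ref{scarce}, and fix $i\ne j$. For small $s>0$, add $(s/m_i)\one$ to the endowment of $i$ and subtract $(s/m_j)\one$ from that of $j$. Aggregate excess demand in the modified economy is continuous at strictly positive prices, bounded below, unbounded at the boundary of $\Delta$, and satisfies Walras' law. So the modified economy has a competitive equilibrium $(p^s,x^s)$ with $p^s\gg0$.

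The allocation $x^s$ is feasible for $\mathscr{E}$. It is not competitive for $\mathscr{E}$, because $p^s$ is the only price in $\Delta$ supporting $x^s_i$, and $p^s\cdot x^s_i>p^s\cdot\omega_i$. We show that it lies in the core for all small $s$.

If not, there is a sequence $s\to0$ along which $x^s$ is blocked by a coalition $S_s$. Blocking requires $\sum_{k\in S_s}m_kp^s\cdot(\omega_k-x^s_k)>0$, so $j\in S_s$ and $i\notin S_s$. Pass to a subsequence along which $p^s\to p$ and the indicators of $S_s$ converge pointwise to that of a set $S$. Then $j\in S$ and $i\notin S$. The bundles $x^s_i$ are bounded by feasibility, so $p\gg0$. Consequently the $x^s_k$ stay in a compact subset of $\R^l_{++}$ and converge to $x_k=D_k(p,p\cdot\omega_k)$, and $Z_T(p)=0$.

Apply the first part of Lemma \ref{dual} to $x^s$ and $S_s$, and pass to the limit by dominated convergence. The function $H_S$ formed from $x$ then satisfies $H_S(q)\le0$ for every $q\gg0$ in $\Delta$. But $H_S(p)=0$. So the gradient of $H_S$ along the simplex vanishes at $p$, and this gradient is $Z_S(p)$. Both $S$ and $T\setminus S$ are therefore self-sufficient at $p$, contrary to Lemma \ref{scarce}.
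\end{proof}

The second theorem follows by rescaling finitely many consumers, as in Lemma 1 of \cite{Clark21}.

\begin{proof}[Proof of Theorem \ref{space}]
Part 2 is contained in part 2 of Theorem \ref{main}. For part 1 choose $\rho$ with $\rho_l<\rho<\liminf r_n^{1/n}$. Take any environment and let $\eta$ be given by Theorem \ref{main}. Choose $N\ge1/\eta$ so large that $r_n\ge\rho^n$ for $n\ge N$ and $\rho^{N-1}\le1/N$. Define new sizes
\[
m'_k=\frac{\min\{m_k,m_N\}}{Nm_N+r_N},
\]
with tail sums $r'_n$. Then $m'_1\le1/N\le\eta$. For $n\ge N$ we have $r'_n\ge r_n\ge\rho^n$. For $n<N$ we have $r'_n\ge1-n/N\ge\rho^n$, since $\rho^n$ is convex in $n$ and the last inequality holds at $n=0$ and $n=N-1$. So a random economy $\mathscr{E}'$ with sizes $(m'_k)$, utilities $u_k$ and endowments $\omega_k$ has $C(\mathscr{E}')=W(\mathscr{E}')$ with probability at least $1-\varepsilon$.

Put $\lambda_k=\min\{m_k,m_N\}/m_k$. Let $\mathscr{E}$ have sizes $m_k$, endowments $\lambda_k\omega_k$ and utilities $y\mapsto u_k(y/\lambda_k)$. The $\lambda_k$ take finitely many values, so $\mathscr{E}$ is a random economy in an environment made up of finitely many rescaled copies of the original one. Since $m_k\lambda_k$ is proportional to $m'_k$, the map $(x_k)\mapsto(\lambda_kx_k)$ preserves feasibility, blocking and competitive equilibrium. Hence $C(\mathscr{E})=W(\mathscr{E})$ whenever $C(\mathscr{E}')=W(\mathscr{E}')$.
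\end{proof}

\begin{thebibliography}{99}

\bibitem[Anderson(1978)]{Anderson78}
Anderson, R.~M. (1978). An elementary core equivalence theorem. \emph{Econometrica} 46, 1483--1487.

\bibitem[Anderson(1987)]{Anderson87}
Anderson, R.~M. (1987). Gap-minimizing prices and quadratic core convergence. \emph{Journal of Mathematical Economics} 16, 1--15.

\bibitem[Aumann(1964)]{Aumann64}
Aumann, R.~J. (1964). Markets with a continuum of traders. \emph{Econometrica} 32, 39--50.

\bibitem[B\'ar\'any and Rams(2024)]{BaranyRams24}
B\'ar\'any, B. and M.~Rams (2024). Smoothness of random self-similar measures on the line and the existence of interior points. arXiv:2412.06008.

\bibitem[Bewley(1973)]{Bewley73}
Bewley, T.~F. (1973). Edgeworth's conjecture. \emph{Econometrica} 41, 425--454.

\bibitem[Borgs et~al.(2001)]{BCP01}
Borgs, C., J.~Chayes and B.~Pittel (2001). Phase transition and finite-size scaling for the integer partitioning problem. \emph{Random Structures and Algorithms} 19, 247--288.

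\bibitem[Clark(2021)]{Clark21}
Clark, A. (2021). Core equivalence with large agents. arXiv:2103.05136.

\bibitem[Debreu(1972)]{Debreu72}
Debreu, G. (1972). Smooth preferences. \emph{Econometrica} 40, 603--615.

\bibitem[Debreu and Scarf(1963)]{DebreuScarf63}
Debreu, G. and H.~Scarf (1963). A limit theorem on the core of an economy. \emph{International Economic Review} 4, 235--246.

\bibitem[Dekking et~al.(2024)]{DSSS24}
Dekking, M., K.~Simon, B.~Sz\'ekely and N.~Szekeres (2024). The interior of randomly perturbed self-similar sets on the line. \emph{Advances in Mathematics} 448, 109724.

\bibitem[Dr\`eze et~al.(1972)]{DGSV72}
Dr\`eze, J., J.~J. Gabszewicz, D.~Schmeidler and K.~Vind (1972). Cores and prices in an exchange economy with an atomless sector. \emph{Econometrica} 40, 1091--1108.

\bibitem[Edgeworth(1881)]{Edgeworth81}
Edgeworth, F.~Y. (1881). \emph{Mathematical Psychics}. London: Kegan Paul.

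\bibitem[Gabszewicz and Mertens(1971)]{GabszewiczMertens71}
Gabszewicz, J.~J. and J.-F. Mertens (1971). An equivalence theorem for the core of an economy whose atoms are not ``too'' big. \emph{Econometrica} 39, 713--721.

\bibitem[Gabszewicz and Shitovitz(1992)]{GabszewiczShitovitz92}
Gabszewicz, J.~J. and B.~Shitovitz (1992). The core in imperfectly competitive economies. In \emph{Handbook of Game Theory with Economic Applications}, Volume 1, 459--483.

\bibitem[Karmarkar et~al.(1986)]{KKLO86}
Karmarkar, N., R.~M. Karp, G.~S. Lueker and A.~M. Odlyzko (1986). Probabilistic analysis of optimum partitioning. \emph{Journal of Applied Probability} 23, 626--645.

\bibitem[Kleitman(1970)]{Kleitman70}
Kleitman, D.~J. (1970). On a lemma of Littlewood and Offord on the distributions of linear combinations of vectors. \emph{Advances in Mathematics} 5, 155--157.

\bibitem[Mas-Colell(1985)]{MasColell85}
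Mas-Colell, A. (1985). \emph{The Theory of General Economic Equilibrium: A Differentiable Approach}. Cambridge University Press.

\bibitem[Peres et~al.(2006)]{PSS06}
Peres, Y., K.~Simon and B.~Solomyak (2006). Absolute continuity for random iterated function systems with overlaps. \emph{Journal of the London Mathematical Society} 74, 739--756.

\bibitem[Shitovitz(1973)]{Shitovitz73}
Shitovitz, B. (1973). Oligopoly in markets with a continuum of traders. \emph{Econometrica} 41, 467--501.

\end{thebibliography}

\end{document}
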